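\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{dsfont}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ex}{\mathds{E}}
\newcommand{\CE}{\mathcal{CE}}
\newcommand{\RCE}{\mathcal{RCE}}
\newcommand{\CBE}{\mathcal{CBE}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}

\title{Common-Belief Correlated Equilibrium under Hidden Disturbances: Learning With and Without Shared Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite games whose costs are perturbed by a hidden disturbance sequence, arbitrary but fixed in advance, when each player sees only its own actions and costs. In this setting the Robust Correlated Equilibrium of Misra et al.\ cannot be learned in general, while vanishing regret permits behaviour that occurs in no equilibrium of any averaged game. We ask for convergence to the set of \emph{common-belief correlated equilibria}. This means that every time-average specification met by all correlated equilibria of all averaged games is also met under the actual disturbances. We prove that a learning rule achieving this in every game exists if and only if the players share randomness. With a common clock and a shared random seed, regret matching with a random dwell time converges almost surely, however fast the disturbance varies. In a fixed game with finitely many disturbances, its equilibrium error after $T$ rounds is $O(\sqrt{\log\log T/\log T})$. With private randomness only, all strategies fail in one two-player game with four disturbances, even if the game is known. In one four-player game, even a shared seed leaves a worst-case error $\Omega(1/\log T)$. In contrast, if the game is known and past disturbances are public, private randomness gives the rate $O(T^{-1/2})$.
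\end{abstract}

\end{frontmatter}

\section{Introduction}
A basic reason for using game theory in decentralized control is that Correlated Equilibrium ($\CE$) \cite{aumann} can be learned. If every player drives its conditional regrets to zero, the empirical distribution of play converges to the set of $\CE$ \cite{fostervohra,hmc2000}. A player needs only its own realized costs for this \cite{hmc2001}, and no correlating device is required. A designer can therefore verify a specification on the equilibria of a static game and know that the learning controllers will meet it in the long run.

Misra, Wisniewski, Kalles{\o}e and Bujorianu \cite{misra} asked for a version of this theory in which a hidden disturbance changes the costs from round to round. They proposed the Robust Correlated Equilibrium ($\RCE$), a distribution that is a $\CE$ under every disturbance. Section~\ref{sec:motivation} shows that this target is too strong: it cannot be learned in general, and it does not follow from vanishing regret. Vanishing regret itself is too weak. It yields only a Bayes correlated equilibrium \cite{bm}, in which the players may act on conflicting beliefs about the disturbance and so violate specifications that all static equilibria meet. Other work on time-varying games assumes that the disturbance is seen before acting \cite{sessa}, or gives equilibrium bounds that depend on how much the game or its equilibria vary \cite{zhang,anagnostides}.

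We study the designer's question directly. \emph{If a specification holds at every $\CE$ of every averaged game, can decentralized learners meet it under every disturbance sequence?} Meeting all such specifications is the same as converging to one convex set, which we call the set of Common-Belief Correlated Equilibria ($\CBE$). The answer depends on a resource that the static theory does not need, namely shared randomness.

\textbf{Summary of contributions}: Throughout, the disturbance sequence is fixed in advance. 1.~We give a rule that uses only own realized costs, a common clock and a shared seed, and converges to $\CBE$ almost surely in every game (Theorem~\ref{th:upper}). It also covers continuous bounded disturbances (Corollary~\ref{cor:compact}). 2.~Our main result is that without shared randomness no strategies converge to $\CBE$ under all disturbance sequences in a certain two-player game (Theorem~\ref{th:private}). For that game, $\Theta(\log(1/\epsilon))$ shared bits are necessary and sufficient for expected error $\epsilon$ at long horizons. 3.~In a certain four-player game with four disturbances, error $\epsilon$ takes $2^{\Omega(1/\epsilon)}$ rounds even with a seed (Theorem~\ref{th:rate}). For a fixed game our rule takes $2^{O(\epsilon^{-2}\log(1/\epsilon))}$ rounds. We do not close the gap between these exponents.

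\textbf{Closest earlier work}: Our algorithm rests on the known fact that every bounded sequence is nearly stationary at most time scales \cite{drucker,feige,qiao}. Related multi-scale constructions are used for swap regret \cite{dagan,pengrub} and high-dimensional calibration \cite{peng,fishelson}. Those papers treat a single learner, and their exponential lower bounds need the number of actions or outcomes to grow. Kakade and Foster \cite{kakade} obtain a common belief from a deterministic forecast of publicly observed outcomes. Collina et al.\ \cite{collina} characterize by a halfspace condition the convex sets that several learners can jointly approach without shared randomness. Hartline et al.\ \cite{hartline} show that a refinement of $\CE$ in static games cannot be learned by a broad class of algorithms.

In the game of Theorem~\ref{th:private}, convergence to $\CBE$ is an approximate form of the cross-calibration of Feinberg and Stewart \cite{feinberg}. They consider forecasters of one publicly observed sequence. They show that uninformed forecasters cannot simultaneously manipulate a strict variant of their test, a variant that also rejects some true experts. The obstruction found here is different. It comes from private observation, and it disappears when past disturbances are public (Proposition~\ref{prop:public}).

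\textbf{Paper Outline}: Section~2 fixes notation and Section~3 formulates the problem. Section~4 gives the basic properties of $\CBE$. Section~5 presents the algorithm and its convergence analysis. Sections~6 and~7 prove the two lower bounds, and Section~8 concludes.

\section{Notation}
\begin{itemize}
\item $\Delta(A)$ is the set of probability distributions on $A$, $\delta_a$ is the point mass at $a$, and $\psi\otimes p$ is a product distribution.
\item For a function $f$ and a distribution $z$ on the same set, $f\cdot z$ is the mean of $f$ under $z$.
\item $\norm{\cdot}_1$ and $\norm{\cdot}_2$ are the entrywise norms, and $\dist$ is the distance in $\norm{\cdot}_1$.
\item $[S]_+$ is the entrywise positive part of $S$.
\item For sequences $X,Y\in\mathds{R}^T$ we write $\ip{X}{Y}=\frac1T\sum_tX_tY_t$ and $\norm{X}^2=\ip{X}{X}$. Scalar functions act on sequences termwise.
\end{itemize}

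\section{Problem setup and formulation}

\subsection{Perturbed game preliminaries}
A \emph{perturbed game} has players $1,\dots,N$, finite action sets $U^i$ with product $U$, and disturbances $d\in\mathcal D=\{1,\dots,D\}$, where $D\ge2$. The costs are $c^i_d:U\to[0,1]$. We put $M=\sum_i|U^i|$. For $p\in\Delta(\mathcal D)$, the \emph{averaged game} has costs $c_p=\sum_dp(d)c_d$.

For $z\in\Delta(U\times\mathcal D)$, the largest conditional regret is
\begin{equation*}
\reg(z)=\max_{i,a,b}\sum_{d,\;u:u^i=a}z(u,d)\big[c^i_d(u)-c^i_d(b,u^{-i})\big],
\end{equation*}
where $a,b\in U^i$. This function is convex, takes values in $[0,1]$, and is $1$-Lipschitz for $\norm{\cdot}_1$. A distribution $\psi\in\Delta(U)$ belongs to $\CE(c_p)$ exactly when $\reg(\psi\otimes p)=0$. Following \cite{misra}, $\RCE=\bigcap_d\CE(c_d)$.

The game is repeated under a sequence $d_1,d_2,\dots$ that is fixed in advance and is not told to the players. In round $t$, player $i$ chooses $u^i_t$ and then observes the number $c^i_{d_t}(u_t)$. It observes neither $d_t$ nor $u^{-i}_t$. Its choice may depend on $t$, on its own past actions and costs, on its private coins, and on a \emph{shared seed} if there is one. The seed and the coins of the different players are mutually independent. The empirical distribution of actions and disturbances is
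\begin{equation*}
z_T=\frac1T\sum_{t\le T}\delta_{u_t}\otimes\delta_{d_t}.
\end{equation*}

\subsection{Motivation for a common belief}\label{sec:motivation}
\emph{$\RCE$ cannot be learned in general.} Take one player with two actions. Under $d=1$ their costs are $(0,0)$. Under $d=2$ they are $(0,1)$ in one game and $(1,0)$ in another. The two games have disjoint non-empty sets of $\RCE$, and they look the same when $d_t\equiv1$.

\emph{Vanishing regret does not give $\RCE$}, even if every disturbance recurs. In the irrigation game of \cite[Section~3.3]{misra}, two farms each close ($C$) or open ($O$) a valve. Before normalization, closing costs $1$ against $C$. Against $O$ it costs $5$ in normal weather and $7.5$ in a drought. Opening costs $0$ against $C$ and $8$ against $O$.

Let play cycle through $CC,CO,OC$ while the weather alternates. On the rounds where a farm closes, it pays $3.625$ on average, and opening would cost $4$. On the rounds where it opens, it pays $0$. Hence $\reg(z_T)\to0$. Under drought alone the first comparison is $4.25$ against $4$, so the limiting play is not an $\RCE$. The implication from vanishing regret to $\RCE$ stated in \cite[Section~5.1]{misra} therefore fails.

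\emph{Vanishing regret does not preserve safety.} Suppose instead that closing costs each farm $1/3$. Opening costs farm~1 nothing in a drought and $1$ otherwise, and the reverse holds for farm~2. In a $\CE$ of an averaged game, farm~1 opens only if the drought probability is at least $2/3$, and farm~2 only if it is at most $1/3$. So the valves are never open together. Now put mass $1/4$ on each of
\begin{gather*}
(OO,\text{drought}),\quad(OO,\text{normal}),\\
(OC,\text{drought}),\quad(CO,\text{normal}).
\end{gather*}
This distribution has zero regret, yet both valves are open half of the time. The following definition excludes it.

\subsection{Common-Belief Correlated Equilibrium}
\begin{defn}
The set of Common-Belief Correlated Equilibria is
\begin{equation*}
\CBE=\operatorname{conv}\{\psi\otimes p:\ p\in\Delta(\mathcal D),\ \psi\in\CE(c_p)\}.
\end{equation*}
The \emph{equilibrium error} $\err(z)$ is the minimum of
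\begin{equation}\label{eq:err}
\Big\lVert z-\sum_k\lambda_k\,\psi_k\otimes p_k\Big\rVert_1+\sum_k\lambda_k\reg(\psi_k\otimes p_k)
\end{equation}
over all finite convex combinations of products $\psi_k\otimes p_k$, with $\psi_k\in\Delta(U)$ and $p_k\in\Delta(\mathcal D)$.
\end{defn}
In the language of information design, $\CBE$ consists of the outcomes obtained from a public signal about the disturbance, followed by a $\CE$ of the game averaged under the common posterior.

The minimum in \eqref{eq:err} is attained, because the pairs $(\psi\otimes p,\reg(\psi\otimes p))$ have a compact convex hull. The function $\err$ is convex and $1$-Lipschitz, and its zero set is $\CBE$. By compactness, $\err(z_T)\to0$ if and only if $\dist(z_T,\CBE)\to0$. Clearly $\err(z)\le\dist(z,\CBE)$. Decomposing $z$ into point masses shows that $\err(z)\le1$.

\section{Existence and Approachability of $\CBE$}
Call $f:U\times\mathcal D\to\mathds R$ a \emph{valid specification} if $f\cdot(\psi\otimes p)\le0$ for all $p$ and all $\psi\in\CE(c_p)$.

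\begin{prop}\label{prop:basic}
In every perturbed game the following hold.
\begin{enumerate}
\item[(a)] $\CBE$ is non-empty, compact and convex, and $\reg$ vanishes on it.
\item[(b)] $\psi\in\RCE$ if and only if $\psi\otimes p\in\CBE$ for every $p$.
\item[(c)] $\dist(z_T,\CBE)\to0$ if and only if $\limsup_Tf\cdot z_T\le0$ for every valid specification $f$.
\item[(d)] Suppose that each averaged game has a unique $\CE$. Let $Z$ be closed and convex. If some strategies give $\reg(z_T)\to0$ and $\dist(z_T,Z)\to0$ almost surely under every disturbance sequence, then $Z\supseteq\CBE$.
\end{enumerate}
\end{prop}
\begin{pf}
Parts (a) and (b) follow from the existence of $\CE$ and the continuity and convexity of $\reg$. By the separation theorem, $z\in\CBE$ exactly when $f\cdot z\le0$ for all valid $f$. Applying this to the limit points of $z_T$ gives (c).

For (d), draw the $d_t$ independently from $p$, and let $\psi_T$ be the marginal of $z_T$ on $U$. The strong law for bounded martingale differences gives $z_T-\psi_T\otimes p\to0$. Hence $\psi_T$ tends to the unique $\psi\in\CE(c_p)$, and $\psi\otimes p\in Z$. \qed
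\end{pf}

The next proposition is a benchmark with public observation. It combines Blackwell's argument \cite{blackwell} with a fixed point in the spirit of \cite{kakade}.

\begin{prop}\label{prop:public}
Suppose that the players know the game and all observe $d_t$ after round $t$. Using private coins only, they can keep the expected Euclidean distance from $z_T$ to $\CBE$ at most $3/\sqrt T$, for all $T$ and all disturbance sequences.
\end{prop}
\begin{pf}
Let $x_\tau$ be the product distribution on $U$ used in round $\tau$, with $x_1$ arbitrary. Put $w_t=\frac1t\sum_{\tau\le t}x_\tau\otimes\delta_{d_\tau}$. Let $P_t$ be the Euclidean projection of $w_t$ on $\CBE$, and let $\Lambda_t=w_t-P_t$.

Add to the game a player who chooses $d$ in order to maximize $\Lambda_t(u,d)$, and select a Nash equilibrium $(x,p)$ of the enlarged game by a fixed rule. Then $x\otimes p\in\CBE$, so for every $d$,
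\begin{equation*}
\Lambda_t\cdot(x\otimes\delta_d)\le\Lambda_t\cdot(x\otimes p)\le\Lambda_t\cdot P_t .
\end{equation*}
All players can compute $x$, and they use $x_{t+1}=x$. Expanding $\norm{w_{t+1}-P_t}_2^2$ gives $(t+1)^2\norm{\Lambda_{t+1}}_2^2\le t^2\norm{\Lambda_t}_2^2+2$. Thus $\norm{\Lambda_T}_2\le\sqrt{2/T}$. Finally, $z_T-w_T$ is an average of martingale differences with second moments at most $1$, so $\Ex\norm{z_T-w_T}_2\le1/\sqrt T$. \qed
\end{pf}

\section{Algorithm for $\CBE$}
We return to players who observe only their own actions and costs. They need not know $N$, $D$ or any cost function.

\subsection{Setting}
Fix an integer $s\ge2$ and put $K=s^3$. An \emph{epoch of order $s$} consists of $K^s$ consecutive rounds. The seed supplies a level $k$ that is uniform on $\{1,\dots,s\}$. The epoch is then cut into \emph{blocks} of $K^k$ rounds, and each block into $K$ \emph{holds} of $K^{k-1}$ rounds. The level is the only thing the players share.

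\subsection{Algorithm}
Each player keeps its action fixed during a hold and treats the hold as one round of a bandit problem. It runs regret matching in the stationary-distribution form of \cite[Theorem~A]{hmc2000}, with importance-weighted cost estimates, and restarts in every block. Equation \eqref{eq:stationary} always has a solution, since it describes a stationary distribution of a finite Markov chain with rates $[S]_+$.

\begin{algorithm}
\caption{Regret Matching with a Shared Dwell Time (player $i$, one epoch of order $s$)}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input}: $U^i$ with $m=|U^i|$, and the shared level $k$
\For{each block}
\State Set $S(a,b)=0$ for all $a,b\in U^i$
\For{each of the $K$ holds in the block}
\State Find $\xi\in\Delta(U^i)$ such that, for all $a$,
\begin{equation}\label{eq:stationary}
\sum_b\xi(b)[S(b,a)]_+=\xi(a)\sum_b[S(a,b)]_+
\end{equation}
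\State Set $x(a)=(1-1/s)\,\xi(a)+1/(sm)$
\State Draw $u^i\sim x$ privately and play it in the hold
\State Let $\bar c$ be the mean cost incurred in the hold
\State Set $\hat\ell(a)=\bar c\,\mathds 1\{a=u^i\}/x(a)$
\State Add $r(a,b)=\xi(a)(\hat\ell(a)-\hat\ell(b))$ to $S(a,b)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis of Algorithm \ref{alg:main}}
Define
\begin{equation*}
\beta_s=\sqrt{8\ln D/s}+5M/s .
\end{equation*}

\begin{thm}\label{th:upper}
Fix a perturbed game and a disturbance sequence, and let all players use Algorithm~\ref{alg:main}.
\begin{enumerate}
\item[(a)] Suppose they run epochs of one order $s$, all with a single draw of $k$. Then $\Ex\err(z_T)\le\beta_s+1/s$ for all $T\ge s^{3s+1}$.
\item[(b)] Suppose that for $s=2,3,\dots$ they run $s^5$ epochs of order $s$, each with a fresh draw of $k$. Then almost surely $\dist(z_T,\CBE)\to0$, and for all sufficiently large $T$,
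\begin{equation*}
\err(z_T)\le C\sqrt{\frac{\ln D\,\ln\ln T}{\ln T}},
\end{equation*}
where $C$ is an absolute constant.
\end{enumerate}
\end{thm}

For a set $B$ of rounds, let $z_B$ be the empirical distribution of $(u_t,d_t)$ on $B$, with marginals $\psi_B$ and $p_B$.

\begin{lem}\label{lem:block}
Given the level $k$, every block $B$ satisfies $\Ex\reg(z_B)\le5M/s$.
\end{lem}
\begin{pf}
Fix a player $i$ and index the holds by $j$. Let $u_j$ be the joint action in hold $j$, and let $\ell_j(a)$ be the mean of $c^i_{d_t}(a,u^{-i}_j)$ over that hold. The true regret increment is
\begin{equation*}
\rho_j(a,b)=\mathds 1\{u^i_j=a\}(\ell_j(a)-\ell_j(b)).
\end{equation*}
Write $\Ex_j$ for expectation given the earlier holds and $u^{-i}_j$. Then $\Ex_j\hat\ell_j=\ell_j$ and $\Ex_j\hat\ell_j(a)^2\le sm$. At most one entry of $\hat\ell_j$ is non-zero, so $\Ex_j\norm{r_j}_2^2\le2sm^2$.

By \eqref{eq:stationary}, $r_j$ is orthogonal to $[S_{j-1}]_+$. Hence
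\begin{equation*}
\norm{[S_j]_+}_2^2\le\norm{[S_{j-1}]_+}_2^2+\norm{r_j}_2^2,
\end{equation*}
and $\Ex\norm{[S_K]_+}_2\le\sqrt2\,ms^2$.

Every entry of $\Ex_j(\rho_j-r_j)$ is at most $\max_a|x_j(a)-\xi_j(a)|\le1/s$. The centered terms $\rho_j-r_j-\Ex_j(\rho_j-r_j)$ are martingale differences with second moments at most $2m+4sm^2\le6sm^2$. Their sum therefore has expected Euclidean norm at most $\sqrt6\,ms^2$. Altogether,
\begin{equation*}
\Ex\max_{a,b}\sum_j\rho_j(a,b)\le(\sqrt2+\sqrt6)ms^2+s^2\le5ms^2 .
\end{equation*}
Divide by $K=s^3$ and sum over the players. \qed
\end{pf}

\begin{lem}\label{lem:epoch}
Every epoch $I$ of order $s$ satisfies $\Ex\err(z_I)\le\beta_s$.
\end{lem}
\begin{pf}
Consider a block $B$ with holds $H_1,\dots,H_K$. Play is constant in each hold, so $z_B=\frac1K\sum_j\delta_{u_j}\otimes p_{H_j}$. Therefore
\begin{equation*}
\norm{z_B-\psi_B\otimes p_B}_1\le v_B:=\frac1K\sum_j\norm{p_{H_j}-p_B}_1 .
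\end{equation*}
Using the single product $\psi_B\otimes p_B$ in \eqref{eq:err} gives
\begin{equation}\label{eq:blockerr}
\err(z_B)\le2v_B+\reg(z_B).
\end{equation}

We bound $v_B$ by an entropy form of the argument in \cite{drucker,feige}. Let $\tau$ be a uniform round of $I$. For $l=0,\dots,s$, cut $I$ into intervals of length $K^l$, and let $P_l$ be the empirical distribution of disturbances on the interval containing $\tau$. On each such interval with $l\ge1$, $P_l$ is the average of $P_{l-1}$. With $\mathrm H$ denoting entropy, it follows that
\begin{equation*}
\Ex\,\mathrm{KL}(P_{l-1}\Vert P_l)=\Ex\,\mathrm H(P_l)-\Ex\,\mathrm H(P_{l-1}).
\end{equation*}
These terms sum to at most $\ln D$. The inequalities of Pinsker and Jensen give
\begin{equation*}
\frac1s\sum_{l=1}^s\Ex\norm{P_{l-1}-P_l}_1\le\sqrt{2\ln D/s}.
\end{equation*}
The left side is the mean of $v_B$ over the level and the blocks. Now use \eqref{eq:blockerr}, Lemma~\ref{lem:block} and the convexity of $\err$. \qed
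\end{pf}

\begin{pf*}{PROOF of Theorem~\ref{th:upper}.}
For (a), the unfinished epoch contains at most a fraction $1/s$ of the rounds. The claim follows from Lemma~\ref{lem:epoch}, convexity and $\err\le1$.

For (b), let round $T$ lie in an epoch of order $s\ge4$, and let $T'$ be the end of the preceding epoch. The epochs of order $s-1$ alone give $T'\ge(s-1)^{3s+2}$. Each epoch so far has length at most $s^{3s}$, and those of order below $s-1$ have total length at most $s(s-2)^{3s-1}$. Both quantities are at most $C_1T'/s^2$, for an absolute constant $C_1$.

Let $X_n\in[0,1]$ be the error of the $n$th completed epoch, and let $w_n$ be its length divided by $T'$. By convexity,
\begin{equation*}
\err(z_T)\le\sum_nw_nX_n+C_1/s^2 .
\end{equation*}
The $X_n$ are independent, the sum has mean at most $\beta_{s-1}+C_1/s^2$, and $\sum_nw_n^2\le C_1/s^2$. By Hoeffding's inequality, the sum exceeds its mean by $s^{-1/2}$ with probability at most $e^{-2s/C_1}$.

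There are $s^5$ values of $T'$ for each $s$. By the Borel--Cantelli lemma, almost surely for all large $T$,
\begin{equation*}
\err(z_T)\le\beta_{s-1}+s^{-1/2}+2C_1/s^2 .
\end{equation*}
The term $5M/(s-1)$ in $\beta_{s-1}$ is eventually below $s^{-1/2}$. Also $T\le s^{3s+6}$, so $s\ge\ln T/(4\ln\ln T)$ for large $T$. The bound follows. \qed
\end{pf*}

The algorithm does not use $D$, so it also handles the continuous disturbances raised at the end of \cite{misra}.

\begin{cor}\label{cor:compact}
Let $\mathcal D$ be a compact metric space and let the costs be continuous in $d$. Let $f$ be a continuous specification that is valid for all Borel distributions $p$ on $\mathcal D$. Under the schedule of Theorem~\ref{th:upper}(b), for every disturbance sequence, $\limsup_Tf\cdot z_T\le0$ almost surely.
\end{cor}
\begin{pf}
Fix $\epsilon>0$. On the compact set of pairs $(\psi,p)$ with $f\cdot(\psi\otimes p)\ge\epsilon$, the regret is positive. So there is $C_\epsilon\ge\max|f|$ such that, for all $\psi$ and $p$,
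\begin{equation*}
f\cdot(\psi\otimes p)\le\epsilon+C_\epsilon\reg(\psi\otimes p).
\end{equation*}
For the analysis only, round each $d_t$ to a finite subset of $\mathcal D$ so that $f$ and the costs change by at most $\eta$. Let $\tilde z_T$ be the rounded empirical distribution. The rounding adds at most $2\eta$ to the bounds of Lemmas~\ref{lem:block} and~\ref{lem:epoch}. The preceding proof then gives $\limsup\err(\tilde z_T)\le2\eta$ almost surely.

By \eqref{eq:err}, $f\cdot\tilde z_T\le\epsilon+C_\epsilon\err(\tilde z_T)$. Thus $\limsup f\cdot z_T\le\eta+\epsilon+2C_\epsilon\eta$. Let $\eta\to0$ and then $\epsilon\to0$ along sequences. \qed
\end{pf}

Taking $\mathcal D$ to be the set of all cost tables with entries in $[0,1]$ covers every sequence of such games on $U$.

\section{Necessity of shared randomness}
Let $\Gamma_2$ be the following game between two controllers, each of which tracks its own demand. Each action set consists of $10^6+1$ equally spaced points from $-1$ to $1$. The disturbance is $d=(y^1,y^2)\in\{-1,1\}^2$, and
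\begin{equation*}
c^i_d(u)=(u^i-y^i)^2/4 .
\end{equation*}
We have not optimized the constants.

\begin{thm}\label{th:private}
Suppose that the players of $\Gamma_2$ have no shared seed. They may know the game, and player $i$ may observe $y^i_t$ after round $t$.
\begin{enumerate}
\item[(a)] For every $T$ and every pair of strategies, some disturbance sequence gives $\Ex\dist(z_T,\CBE)>10^{-6}$.
\item[(b)] For every pair of infinite-horizon strategies, one infinite disturbance sequence gives
\begin{equation*}
\limsup_{T\to\infty}\Ex\dist(z_T,\CBE)\ge10^{-6}.
\end{equation*}
\end{enumerate}
\end{thm}

The proof has three steps. First, if (a) fails, then player~2 can track a nonlinear combination of its own mean responses. Second, such a combination depends on information as recent as any of its inputs do, and it is known one round early. Feeding it back therefore yields a response that is strictly more up to date than any two given ones, in most rounds. This step cannot simply be iterated, because the exceptional rounds would accumulate. The third step obtains a contradiction from a single application of it, by a minimax argument.

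In the next two subsections we fix $T$ and a pair of strategies, and assume that
\begin{equation}\label{eq:assume}
\Ex\dist(z_T,\CBE)\le10^{-6}
\end{equation}
for every disturbance sequence. By averaging, \eqref{eq:assume} also holds for random sequences independent of the players' coins. Put $\eta=3\cdot10^{-6}$.

\subsection{Tracking combinations of responses}
To \emph{feed} $Y\in[-1,1]^T$ to player $i$ means to draw the signs $y^i_t$ independently with means $Y_t$, and independently of everything else. Let $a^i$ be the resulting action sequence and let $h^i(Y)=\Ex a^i$. A player's observations depend only on its own signs and coins. Hence $a^1$ and $a^2$ are independent, and the law of $a^i$ does not depend on what is fed to the other player. The term $h^i_t(Y)$ is a polynomial in $Y_1,\dots,Y_{t-1}$.

Let $\psi\in\CE(c_p)$. Every action of player $i$ used by $\psi$ is a grid point nearest to the mean of $y^i$ under $p$, and so lies within $10^{-6}$ of that mean. For any $\varphi:U\to[-1,1]$, the function $f(u,d)=\varphi(u)(y^i-u^i)$ therefore satisfies
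\begin{equation*}
|f\cdot z|\le10^{-6}+2\dist(z,\CBE)\quad\text{for all }z .
\end{equation*}
Now feed $Y^1$ and $Y^2$ to the two players. Since $y^i_t$ is independent of $u_t$, assumption \eqref{eq:assume} gives
\begin{equation}\label{eq:test}
\big|\Ex\ip{\varphi(a^1,a^2)}{Y^i-a^i}\big|\le\eta,\qquad i=1,2 .
\end{equation}
From now on write $h=h^2$.

\begin{lem}\label{lem:track}
Let $G$ be an average of finitely many sequences in the range of $h$. Let $\theta\in\mathds R$ and $W=\cos(4\pi G+\theta)$. Then $\norm{W-h(W)}^2\le369\eta$.
\end{lem}
\begin{pf}
Feed $G$ to player~1 and any $Y$ to player~2. Apply \eqref{eq:test} with $i=1$, taking $\varphi$ to be the action of player~2. Because $a^1$ and $a^2$ are independent, this reads $|\ip{h(Y)}{G-h^1(G)}|\le\eta$. Averaging over the sequences that make up $G$ gives $|\ip{G}{G-h^1(G)}|\le\eta$. Taking $\varphi$ to be the action of player~1, we obtain
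\begin{equation*}
\Ex\norm{G-a^1}^2=\Ex\ip{G}{G-a^1}-\Ex\ip{a^1}{G-a^1}\le2\eta .
\end{equation*}

Next feed $G$ to player~1 and $W$ to player~2. Put $V=\cos(4\pi a^1+\theta)$, so that $\Ex\norm{W-V}^2\le(4\pi)^2\,2\eta$. Let $x^2=\Ex\norm{W-a^2}^2$ with $x\ge0$. By Cauchy--Schwarz and two applications of \eqref{eq:test} with $i=2$,
\begin{align*}
x^2&=\Ex\ip{W-V}{W-a^2}+\Ex\ip{V}{W-a^2}\\
&\qquad-\Ex\ip{a^2}{W-a^2}\\
&\le4\pi\sqrt{2\eta}\;x+2\eta .
\end{align*}
Hence $x\le(4\pi+1)\sqrt{2\eta}$. By Jensen's inequality, $\norm{W-h(W)}^2\le x^2\le369\eta$. \qed
\end{pf}

\subsection{Making a response more up to date}
\begin{defn}[Freshness]
An \emph{experiment} consists of a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$ on some probability space, with $\mathcal F_0$ trivial, and a random $Y\in[-1,1]^T$ such that $Y_t$ is $\mathcal F_t$-measurable. Its \emph{response} is $g=h(Y)$. Put
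\begin{equation*}
\sigma_t(s)=\big\lVert g_t-\Ex[g_t\mid\mathcal F_s]\big\rVert_{L^2}.
\end{equation*}
The \emph{freshness} of the experiment is the function
\begin{equation*}
\kappa(t)=\min\{s\ge0:\ \sigma_t(s)<1/3\},\quad 1\le t\le T .
\end{equation*}
\end{defn}
Thus $\kappa(t)$ is the first time at which $g_t$ is roughly determined. As $g_t$ is $\mathcal F_{t-1}$-measurable, $\kappa(t)\in\{0,\dots,t-1\}$. As $\sigma_t$ is non-increasing, $\kappa(t)>s$ holds exactly when $\sigma_t(s)\ge1/3$. Let $\mathcal K$ be the set of freshness functions of all experiments. It is finite and non-empty.

\begin{lem}\label{lem:fresh}
For all $\kappa,\kappa'\in\mathcal K$ there is $\kappa^*\in\mathcal K$ such that
\begin{equation*}
\kappa^*(t)>\max\{\kappa(t),\kappa'(t)\}
\end{equation*}
for all but at most $0.16\,T$ rounds $t$.
\end{lem}
\begin{pf}
Take four copies of an experiment with freshness $\kappa$, four copies of one with freshness $\kappa'$, and a uniform $\theta\in[0,2\pi]$, all independent. For $n=1,\dots,8$, denote the objects of the $n$th copy by $g^n$, $\mathcal F^n_s$ and $\sigma^n_t$. Define
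\begin{equation*}
W=\cos\Big(\theta+\frac\pi2\sum_{n=1}^8g^n\Big).
\end{equation*}
Let $\mathcal F^*_0$ be trivial. For $s\ge1$, let $\mathcal F^*_s$ be generated by $\theta$ and $\mathcal F^1_{s-1},\dots,\mathcal F^8_{s-1}$. Each $g^n_t$ is $\mathcal F^n_{t-1}$-measurable, so $W_t$ is $\mathcal F^*_t$-measurable. Thus $W$ and $(\mathcal F^*_s)$ form an experiment. Let $\sigma^*_t$ and $\kappa^*$ refer to it.

Fix $t$ and put $s=\max\{\kappa(t),\kappa'(t)\}$. We claim that
\begin{equation}\label{eq:claim}
\big\lVert W_t-\Ex[W_t\mid\mathcal F^*_s]\big\rVert_{L^2}\ge5/12 .
\end{equation}
Since $\theta$ is uniform, $\Ex W_t=0$ and $\Ex W_t^2=1/2$. This proves \eqref{eq:claim} when $s=0$.

Let $s\ge1$. With $\iota=\sqrt{-1}$, define
\begin{equation*}
\zeta_n=\Ex\big[e^{\iota\pi g^n_t/2}\mid\mathcal F^n_{s-1}\big].
\end{equation*}
By independence, $\Ex[W_t\mid\mathcal F^*_s]=\operatorname{Re}(e^{\iota\theta}\prod_n\zeta_n)$, and its second moment is $\frac12\prod_n\Ex|\zeta_n|^2$.

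Let $\tilde g^n_t$ be a conditionally independent copy of $g^n_t$ given $\mathcal F^n_{s-1}$. We have $\cos(\pi x/2)\le1-x^2/2$ for $|x|\le2$, so
\begin{equation*}
\Ex|\zeta_n|^2=\Ex\cos\big(\tfrac\pi2(g^n_t-\tilde g^n_t)\big)\le1-\sigma^n_t(s-1)^2 .
\end{equation*}
At least four of the copies have freshness $s$ at $t$, and for those $\sigma^n_t(s-1)\ge1/3$. Hence the square of the left side of \eqref{eq:claim} is at least
\begin{equation*}
\tfrac12\big(1-(8/9)^4\big)>0.18>(5/12)^2,
\end{equation*}
which proves the claim.

The map $X\mapsto X-\Ex[X\mid\mathcal F^*_s]$ is a linear contraction of $L^2$. So whenever
\begin{equation}\label{eq:good}
\Ex\,(W_t-h_t(W))^2\le1/144,
\end{equation}
we have $\sigma^*_t(s)\ge5/12-1/12=1/3$, that is, $\kappa^*(t)>s$.

Lemma~\ref{lem:track} applies to every realization of $W$, with $G=\frac18\sum_ng^n$. By Markov's inequality, \eqref{eq:good} fails for at most a fraction $144\cdot369\eta<0.16$ of the rounds. \qed
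\end{pf}

\subsection{Completing the proof}
The last step uses a maximal lottery \cite{fishburn}, with the rounds as voters and $\mathcal K$ as the set of candidates. Comparing one draw from a lottery with the best of several draws is a device also used in committee selection \cite{cheng}.

\begin{pf*}{PROOF of Theorem~\ref{th:private}.}
For (a), assume \eqref{eq:assume}. Consider the antisymmetric matrix on $\mathcal K$ given by
\begin{equation*}
A(\kappa,\kappa')=\frac1T\sum_{t=1}^T\operatorname{sign}\big(\kappa(t)-\kappa'(t)\big).
\end{equation*}
By the minimax theorem, there is $\mu\in\Delta(\mathcal K)$ with
\begin{equation}\label{eq:lottery}
\sum_{\kappa'}\mu(\kappa')A(\kappa,\kappa')\le0\quad\text{for every }\kappa\in\mathcal K .
\end{equation}
Draw $\kappa_1,\kappa_2,\kappa_3$ from $\mu$ and a uniform round $t$, all independently. Let $\kappa^*$ be obtained from $\kappa_1$ and $\kappa_2$ by Lemma~\ref{lem:fresh}. It is independent of $\kappa_3$, so \eqref{eq:lottery} gives $\Ex A(\kappa^*,\kappa_3)\le0$.

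By symmetry, $\kappa_3(t)$ strictly exceeds both $\kappa_1(t)$ and $\kappa_2(t)$ with probability at most $1/3$. Therefore
\begin{equation*}
\mathds P[\kappa^*(t)>\kappa_3(t)]\ge2/3-0.16>1/2 .
\end{equation*}
This gives $\Ex A(\kappa^*,\kappa_3)>0$, a contradiction.

For (b), suppose that the first $T_n\ge1$ disturbances have been fixed. Each player's history up to that time is a function of its own coins, so the continuation strategies again use private coins only. Choose the next $nT_n$ disturbances by (a), and put $T_{n+1}=(n+1)T_n$. The empirical distribution of the new segment is within $2/(n+1)$ of $z_{T_{n+1}}$. Hence $\Ex\dist(z_{T_{n+1}},\CBE)>10^{-6}-2/(n+1)$. \qed
\end{pf*}

\begin{cor}
In $\Gamma_2$, to guarantee $\Ex\err(z_T)\le\epsilon$ for all disturbance sequences and all large $T$, a seed with $O(\epsilon^{-2})$ values is sufficient and one with $\Omega(\epsilon^{-1})$ values is necessary.
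\end{cor}
\begin{pf}
Sufficiency is Theorem~\ref{th:upper}(a). For necessity, compactness gives a constant $C$ with $\dist(z,\CBE)\le5\cdot10^{-7}+C\err(z)$ for all $z$. A seed with $n$ values takes one of them with probability at least $1/n$. Given that value, the players use private coins only. Theorem~\ref{th:private}(a) then yields a sequence with $\Ex\err(z_T)\ge5\cdot10^{-7}/(Cn)$. \qed
\end{pf}

\begin{rem}
The same conditioning shows that a seed is of no use if the disturbance sequence is chosen after seeing it. Some restriction on what the disturbance knows is therefore needed in Theorem~\ref{th:upper}.
\end{rem}

\section{Lower bound on the convergence rate}
We now show that a shared seed cannot restore the polynomial rate of Proposition~\ref{prop:public}. Let $\Gamma_4$ have four players, with actions $a,b,a',b'\in\{-1,1\}$ in this order. The disturbance is $d=(y,y')\in\{-1,1\}^2$. The players form two zero-sum pairs:
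\begin{align*}
c^1_d&=\big(2+b(a-y)\big)/4, & c^2_d&=1-c^1_d,\\
c^3_d&=\big(2+b'(a'-y')\big)/4, & c^4_d&=1-c^3_d .
\end{align*}

\begin{thm}\label{th:rate}
Suppose that the players of $\Gamma_4$ know the game and have an arbitrary shared seed. Each may also observe the past actions and disturbance signs of its own pair. For every $T$ and all strategies, some disturbance sequence gives
\begin{equation*}
\Ex\err(z_T)\ge\frac1{80\lceil\log_2T\rceil+8}.
\end{equation*}
\end{thm}

The proof shows that the mean responses of the two pairs must be almost adjoint to each other, although both are strictly causal. It then follows the dyadic argument for the logarithmic bound on triangular truncation of matrices \cite{kwapien}, adapted to nonlinear maps.

\begin{pf}
Consider a product $\psi\otimes p$ with regret $\gamma$, and let $q,q'$ be the means of $y,y'$ under $p$. With two actions, deviating to a fixed action is a single conditional deviation. So it gains at most $\gamma$, and the same holds for an independent mixed action.

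Let $v=\Ex_\psi[b(a-q)]$. The deviation of player~1 to a mixed action with mean $q$ shows that $v\le4\gamma$. The deviation of player~2 to its better fixed action shows that $|\Ex_\psi a-q|\le v+4\gamma$. Thus $|\Ex_\psi a-q|\le8\gamma$, and likewise $|\Ex_\psi a'-q'|\le8\gamma$.

Put $f_0=a-y$ and $f_1=ay'-a'y$. Under $\psi\otimes p$ the mean of $f_1$ is $(\Ex_\psi a-q)q'-(\Ex_\psi a'-q')q$. Both functions are bounded by $2$, so \eqref{eq:err} gives, for all $z$,
\begin{equation}\label{eq:specs}
|f_0\cdot z|\le8\err(z),\qquad|f_1\cdot z|\le16\err(z).
\end{equation}

Let $\epsilon$ be the maximum of $\Ex\err(z_T)$ over the disturbance sequences, and put $\eta=16\epsilon$. Feed $Y\in[-1,1]^T$ to the first pair and $Y'$ to the second. Let $h(Y)$ and $h'(Y')$ be the mean action sequences of players~1 and~3, averaged over the seed as well. Each depends only on the input of its own pair, and its $t$th term only on the inputs before round $t$. By \eqref{eq:specs},
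\begin{align}
|\ip{h(Y)-Y}{\mathbf 1}|&\le8\epsilon,\label{eq:mean}\\
|\ip{h(Y)}{Y'}-\ip{h'(Y')}{Y}|&\le\eta .\label{eq:adjoint}
\end{align}

Let $\Pi_0$ consist of the single interval $\{1,\dots,T\}$. Obtain $\Pi_{k+1}$ by splitting each interval of $\Pi_k$ as evenly as possible into an early and a late part. The late part of a singleton is empty. Then $\Pi_L$ consists of singletons for $L=\lceil\log_2T\rceil$.

Let $Y^k$ be constant on each interval of $\Pi_k$, with independent fair signs as its values. Put $\rho_k=\Ex\ip{h(Y^k)}{Y^k}$. By \eqref{eq:mean}, $\rho_0\ge1-8\epsilon$. By causality, $\rho_L=0$.

Write $Y^k=E+F$, where $E$ is supported on the early parts and $F$ on the late parts. If $\tilde F$ is an independent copy of $F$, then $E+\tilde F$ has the law of $Y^{k+1}$. Two applications of \eqref{eq:adjoint} show that $\ip{h(E+F)}{E+F}$ is within $2\eta$ of
\begin{multline}\label{eq:four}
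\ip{h'(E)}{E}+\ip{h'(F)}{F}\\+\ip{h'(E)}{F}+\ip{h'(F)}{E}.
\end{multline}
The same holds with $\tilde F$ in place of $F$, and the first two terms have the same means in both cases. With $\tilde F$, the last two terms have mean zero by independence.

With $F$, take a round $t$ in the early part of an interval. The values $F_1,\dots,F_{t-1}$ involve only the signs of earlier intervals, so they are independent of $E_t$. Hence
\begin{equation*}
\Ex\ip{h'(F)}{E}=\Ex\ip{h(F)}{E}=0 .
\end{equation*}
So the fourth term of \eqref{eq:four} has mean zero, and by \eqref{eq:adjoint} the third has mean at most $\eta$. We conclude that $\rho_k-\rho_{k+1}\le5\eta=80\epsilon$. Summing over $k$ gives $1-8\epsilon\le80L\epsilon$. \qed
\end{pf}

\section{Conclusion and Future Work}
Decentralized players who share a random dwell time can meet every valid specification under any hidden disturbance sequence fixed in advance. No rule with private randomness alone does so in all games. With a seed, the worst-case time is still exponential in the accuracy. Both obstacles come from private observation, since they vanish when the game is known and past disturbances are public.

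Two questions remain open. The first is the optimal rate, which lies between $1/\log T$ and $\sqrt{\log\log T/\log T}$. The second concerns interaction. Both of our hard games consist of two parts that cannot influence each other's costs. It would be useful to know how much interaction allows the players to build a seed through play, or to converge at a polynomial rate.

\appendix
\section{Standard results used in the proofs}
\begin{lem}[Pinsker's inequality]
For distributions $p,q$ on a finite set, $\norm{p-q}_1^2\le2\,\mathrm{KL}(p\Vert q)$, where $\mathrm{KL}(p\Vert q)=\sum_dp(d)\ln(p(d)/q(d))$.
\end{lem}

\begin{lem}[Hoeffding's inequality]
Let $X_n\in[0,1]$ be finitely many independent variables, and let $w_n>0$ and $x>0$. Then
\begin{equation*}
\mathds P\Big[\sum_nw_n(X_n-\Ex X_n)\ge x\Big]\le\exp\Big(-\frac{2x^2}{\sum_nw_n^2}\Big).
\end{equation*}
\end{lem}

\begin{lem}[Minimax theorem, symmetric case]
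For every finite real matrix $A$ with $A^\top=-A$, there is a probability vector $\mu$ with $A\mu\le0$ entrywise.
\end{lem}

\end{document}
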